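# Limits of Memoryless Model Transfer between Moving Nyström Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

An online Nyström learner that moves its landmarks must rewrite its model after every move. Si, Kumar and Li do this by least squares. We ask how far this step can be improved, for the Gaussian kernel without rank truncation. If the original model stays within distance $\delta$ of the landmark span during $\tau$ moves, unregularized least squares changes it by at most $\delta\sqrt\tau$. We prove that this amplification is optimal up to a constant. With $m\ge2$ landmarks in dimension $d\ge2$, every linear transfer rule that depends only on the old and new landmarks has worst-case amplification $\Omega(\sqrt\tau)$. For every $\delta>0$, a long enough adversarial path makes any such rule almost as bad as discarding the model. On bounded domains, amplification independent of $\tau$ is possible when $d=1$, or when a linear summary of $m(d+1)$ numbers is kept. Finally, we give a high-dimensional stream of length $T$ on which online kmeans landmarks force regularized hinge regret $\Omega(T^{3/4})$, although the number of moves and the average spectral error are $O(\sqrt T)$. This contradicts the regret theorem of Si, Kumar and Li, and the exponent is tight under these conditions.

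**Keywords:** Online Learning, Kernel Methods, Lower Bounds.

## 1 Introduction

Online learning is used when data arrive in sequence and cannot all be stored. Under a memory budget, the current model is often the only record of earlier examples, so any operation that alters it risks losing what has been learned.

The Nyström method [2] meets such a budget by expressing a kernel model through a few landmark points. Si, Kumar and Li [1] let the landmarks follow the stream by online kmeans. After each move, their algorithm NOLANA solves a least squares problem to make the new model agree with the old one. One such transfer is accurate. A long stream requires many, and their errors can accumulate.

In this paper, our goal is to find out whether a better transfer can prevent this. We consider the Gaussian kernel and all linear rules that depend only on the landmarks before and after a move. The class includes least squares with or without a ridge term, keeping the kernel coefficients, and keeping the Nyström weights. With at least two landmarks in dimension at least two, none of these rules improves on the $\sqrt\tau$ worst-case error growth of least squares by more than a constant factor. Each can also be made to lose a model that the landmarks always represent almost perfectly. On bounded domains, the obstruction disappears in dimension one or with additional state. These lower bounds use adversarial landmark paths. For online kmeans itself, we show that least squares transfers can reverse the sign of a model, and that the regret bound of [1] does not hold as stated.

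Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the lower bounds and analyzes budget and regret. Section 5 gives the two online kmeans examples.

## 2 Related Work

Projection is a standard way to maintain a budget in online kernel learning, as in the Projectron [5] and budgeted stochastic gradient descent [6]. NOGD [4] avoids repeated transfers by fixing its landmarks early. NOLANA [1] moves them, motivated by the quality of kmeans landmarks in the offline setting [3].

Another line of work only adds landmarks. PROS-N-KONS [7] restarts at each addition, PKAWV [8] refits on past examples, and NONS-ALD [9] carries its state into the enlarged space. There the old model remains exactly representable. Streaming sparse Gaussian processes [10] do move their inducing points, but they also carry a data-dependent covariance, which places them outside our class. We know of no earlier lower bound that covers all memoryless linear transfers.

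Several of our tools are borrowed. The exchange of two points in Theorem 4.2 comes from the classical proof of the Mairhuber–Curtis theorem [11], which excludes continuous Haar systems in dimension two and above. Our statement concerns approximate transfer by rules that may be discontinuous and path dependent. The dimension counts in Theorem 4.3 come from the theory of $k$-regular maps [12, 13]. The rotation caused by many small projections in Proposition 5.1 is known in physics as a geometric phase [14].

## 3 Nonlinear Online Learning with Moving Landmarks

Let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$, with Hilbert space $\mathcal H$ and feature map $\varphi$. Note that $\|\varphi(x)-\varphi(x')\|\le\|x-x'\|$. For a tuple $M=(u_1,\dots,u_m)$ of distinct landmarks, let $V_M=\operatorname{span}\{\varphi(u_i)\}$, and let $P_M$ be the orthogonal projection onto $V_M$. We use Nyström features of full rank, so the available models are exactly the elements of $V_M$.

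A *move* changes one landmark. In the online kmeans of [1], the landmark $u$ nearest to a new point $x$ has a counter $N$. If $\|x-u\|^2\ge\epsilon$, then
$$u\leftarrow \frac{Nu+x}{N+1},\qquad N\leftarrow N+1. \tag{1}$$

A *transfer rule* assigns a linear map $A_{M\to M'}:V_M\to V_{M'}$ to each move. It is memoryless because the map depends only on $M$ and $M'$. We assume no continuity or symmetry in this dependence. Along a path $M_0,\dots,M_j$, a model $f=f_0\in V_{M_0}$ evolves by $f_i=A_{M_{i-1}\to M_i}f_{i-1}$. The *amplification* $\Gamma(\tau)$ on a domain $\Omega$ is the least constant such that
$$\|f_j-f\|\le\Gamma(\tau)\max_{0\le i\le j}\operatorname{dist}(f,V_{M_i}) \tag{2}$$
for all paths in $\Omega$ with $j\le\tau$ moves and all $f\in V_{M_0}$. It is infinite if no such constant exists.

Without its ridge term, the least squares step of [1] interpolates the old model at the new landmarks. It is therefore the projection $P_{M'}$. For this rule,
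$$\|f_i-f\|^2=\|P_{M_i}(f_{i-1}-f)\|^2+\operatorname{dist}(f,V_{M_i})^2,$$
and hence
$$\Gamma(\tau)\le\sqrt\tau. \tag{3}$$

In statements about regret, $M_t$ denotes the tuple in use when $x_t$ arrives, and the learner plays $w_t\in V_{M_t}$. As in [1],
$$L_t(w)=\frac\lambda2\|w\|^2+\ell(y_t,w(x_t)),\qquad \mathrm{Reg}_T=\sum_{t=1}^TL_t(w_t)-\min_{f\in\mathcal H}\sum_{t=1}^TL_t(f).$$
Let $\Phi=[\varphi(x_1),\dots,\varphi(x_T)]$ and $K=\Phi^*\Phi$. The spectral error of the Nyström approximation $\bar K_t$ built from $M_t$, and its average, are
$$\gamma_t=\|K-\bar K_t\|_2=\|(I-P_{M_t})\Phi\|^2,\qquad \bar\gamma=\frac1T\sum_{t=1}^T\gamma_t .$$

## 4 Main Results

We first show that (3) has the optimal order. We then show that the error can grow to the size of the model. The last subsection treats additional state and regret.

### 4.1 Error Amplification

**Theorem 4.1.** *Let $d\ge2$ and $m\ge2$. On every nonempty open set $\Omega\subseteq\mathbb R^d$, every transfer rule satisfies*
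$$\Gamma(\tau)\ge\tfrac14\sqrt{\lfloor\tau/6\rfloor}.$$

Two nearby landmarks can represent a bump centered anywhere close by on the line through them. A rule must therefore carry a point from one line to another. We show that it produces a steady drift around some thin triangle of lines.

*Proof.* Put $q=\lfloor\tau/6\rfloor$. Assume $q\ge1$, and suppose that $\Gamma=\Gamma(\tau)<\sqrt q/4$. By (2) for a single move, each transfer fixes $V_M\cap V_{M'}$ pointwise.

**Reduction to lines:** Fix distinct points $o,u_3,\dots,u_m\in\Omega$. Let $U$ be the span of $\varphi(u_3),\dots,\varphi(u_m)$, and let $Q$ be the projection onto $U^\perp$. For an injective linear map $E:\mathbb R^2\to\mathbb R^d$, write
$$\chi(p)=Q\varphi(o+Ep)=\chi_0+Jp+O(|p|^2).$$
Gaussians with distinct centers, together with their first derivatives, are linearly independent. Thus $\chi_0,Je_1,Je_2$ are independent, and we can choose $E$ so that $\operatorname{dist}(Jp,\mathbb R\chi_0)=|p|$ for all $p$.

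Fix a finite set of planar points. For small $\rho>0$, associate to each ordered pair $(p_1,p_2)$ of distinct points of this set the tuple
$$(o+\rho Ep_1,\ o+\rho Ep_2,\ u_3,\dots,u_m).$$
Consider a move that replaces $p$ by $p'$ and keeps the other planar point $z$. The rule fixes the features of all unmoved landmarks. It sends $\varphi(o+\rho Ep)$ to
$$a\varphi(o+\rho Ep')+b\varphi(o+\rho Ez)$$
plus an element of $U$. Applying (2) and then $Q$, and using $\chi(\rho p)-\chi(\rho z)=O(\rho)$, we get
$$(a+b-1)\chi(\rho z)+\rho a\,\frac{\chi(\rho p')-\chi(\rho z)}{\rho}=O(\rho).$$
The vector $\chi(\rho z)$ and the difference quotient converge to the independent vectors $\chi_0$ and $J(p'-z)$. Hence $a=O(1)$ and $a+b\to1$.

There are finitely many moves, so all their coefficients converge along some sequence $\rho\to0$. In the limit, each move induces the affine map
$$z+s(p-z)\longmapsto z+sa(p'-z)$$
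from the line through the old pair to the line through the new pair.

Take a path of at most $\tau$ such moves and a point $c=\alpha p_1+(1-\alpha)p_2$ on its first line. Let $c'$ be the image of $c$ under the induced maps. The model
$$f=\alpha\chi(\rho p_1)+(1-\alpha)\chi(\rho p_2)=\chi_0+\rho Jc+O(\rho^2)$$
belongs to $V_{M_0}$. Its final image $f_j$ satisfies $Qf_j\in\mathbb R\chi_0+\rho Jc'+o(\rho)$. Therefore $\|f_j-f\|\ge\rho|c'-c|-o(\rho)$.

If $z$ lies on a line of the path and $s\in\mathbb R$, the corresponding space contains a vector $(1+\rho s)(\chi_0+\rho Jz+O(\rho^2))$. Optimizing $s$ shows that this space is within $\rho|z-c|+O(\rho^2)$ of $f$. Dividing (2) by $\rho$ and passing to the limit gives
$$|c'-c|\le\Gamma\max_{\mathcal L\text{ on the path}}\operatorname{dist}(c,\mathcal L). \tag{4}$$
In particular, a move that keeps the line unchanged induces the identity.

**A polygon of lines:** Let $n=\lceil9\sqrt q\rceil$ and $\theta=2\pi/n$. Then $\theta<0.7$ and
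$$\Gamma\sin\theta\le\Gamma\sin2\theta\le\pi/9<1/2. \tag{5}$$
For $i$ modulo $n$, let $\nu_i=(\cos i\theta,\sin i\theta)$ and $\nu_i^\perp=(-\sin i\theta,\cos i\theta)$. Let $\mathcal L_i$ be the tangent line $\{\nu_i+s\nu_i^\perp\}$, with coordinate $s$. Our finite set consists of the points $\nu_i$, $\mathcal L_i\cap \mathcal L_{i+1}$ and $\mathcal L_{i-1}\cap \mathcal L_{i+1}$.

To pass from $\mathcal L_i$ to $\mathcal L_j$, keep the second point at $\mathcal L_i\cap \mathcal L_j$ and move the first from $\nu_i$ to $\nu_j$. The induced map $F_{i,j}$ fixes the intersection. With $t=\tan(\theta/2)$ and $t'=\tan\theta$, there are thus numbers $\kappa_i,\mu_i$ such that
$$F_{i,i+1}(s)=-t+\kappa_i(s-t),\qquad F_{i+1,i-1}(s)=t'+\mu_i(s+t').$$
Letting $s\to\infty$ in (4) gives $|\kappa_i\nu_{i+1}^\perp-\nu_i^\perp|\le\Gamma\sin\theta<1$. So every $\kappa_i$ is positive.

**A drifting triangle:** Choose $i$ with $\kappa_i$ minimal, and let
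$$H=F_{i+1,i-1}\circ F_{i,i+1}\circ F_{i-1,i}.$$
This map is induced by a closed path of six moves: after each change of line, the second point slides along the new line to the next intersection. Let $\sigma=\mu_i\kappa_i\kappa_{i-1}$ be the slope of $H$. Apply (4) to $j\le q$ repetitions and let $s\to\infty$. This gives $|\sigma^j-1|\le\Gamma\sin2\theta$, so $\sigma^j\ge1/2$ by (5).

Put $h=t'-t$, and note that $t=h\cos\theta$. Substitution gives
$$H(t')-t'=\sigma hD,\qquad D=\frac1{\kappa_{i-1}\kappa_i}-\frac{2\cos\theta}{\kappa_{i-1}}+1.$$
Since $0<\kappa_i\le\kappa_{i-1}$,
$$D\ge(\kappa_{i-1}^{-1}-\cos\theta)^2+\sin^2\theta\ge\sin^2\theta.$$
Consequently,
$$H^q(t')-t'=hD\sum_{j=1}^q\sigma^j\ge\frac q2\,h\sin^2\theta.$$
The point with coordinate $t'$ on $\mathcal L_{i-1}$ also lies on $\mathcal L_{i+1}$, and its distance from $\mathcal L_i$ is $h\sin\theta$. Using (4), $\sin\theta\ge0.9\,\theta$ and $n\le10\sqrt q$, we obtain
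$$\Gamma\ge\frac q2\sin\theta\ge0.09\pi\sqrt q>\frac{\sqrt q}4,$$
a contradiction. ∎

The theorem also covers nonlinear memoryless rules that are differentiable at the zero model. Finite amplification forces such a rule to preserve zero. Applying (2) to $sf$ and letting $s\to0$ shows that its derivatives at zero form a linear rule with no larger amplification.

### 4.2 Complete Forgetting

Theorem 4.1 concerns a ratio of errors, both of which may be small. One might hope to accept a small fixed error in exchange for stability over arbitrarily long paths. The next theorem rules this out.

**Theorem 4.2.** *Let $d\ge2$, $m\ge2$, $\delta>0$ and $0<\zeta<1$. For every transfer rule on $\mathbb R^d$, there are a finite path $M_0,\dots,M_j$ and a unit vector $f\in V_{M_0}$ such that*
$$\max_i\operatorname{dist}(f,V_{M_i})\le\delta\qquad\text{and}\qquad\|f_j-f\|>\zeta .$$
*The individual moves can be made arbitrarily short.*

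*Proof.* Call a path *admissible* for $f\in V_{M_0}$ if all its spaces are within $\delta\|f\|$ of $f$. Suppose that every admissible path has final error at most $\zeta\|f\|$.

**Two lanes:** Choose $h\in(0,1)$ so small that
$$\frac h{1-h}\le\delta,\qquad \zeta':=\frac{\zeta(1+h)+2h}{1-h}<1.$$
Take points $a,b$ and a unit vector $e\perp b-a$. For $s,t\in[0,1]$, put
$$M(s,t)=\big(a+s(b-a),\ \ b+he+t(a-b),\ \ u_3,\dots,u_m\big),$$
where $u_3,\dots,u_m$ avoid both segments. The first two landmarks travel in opposite directions and never meet.

Write $F_M\alpha=\sum_i\alpha_i\varphi(u_i)$, and represent transfers as matrices acting on the coefficients $\alpha$. Place $a,b,u_3,\dots,u_m$ so far apart that all singular values of $F_{M(0,0)}$ and $F_{M(1,1)}$ lie in $[1-h,1+h]$. By compactness, any sufficiently fine grid on $[0,1]^2$ satisfies
$$\|F_M\alpha-F_{M'}\alpha\|\le\min(\delta,\tfrac12)\|F_M\alpha\| \tag{6}$$
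for all $\alpha$ and all corners $M,M'$ of a common cell. We use only moves along grid edges.

**Path independence:** By (6), a closed walk on the boundary of one cell is admissible for every model, and so are its repetitions. Its transfer $H$ therefore satisfies $\|H^j-I\|\le\zeta$ for all $j$, in the operator norm of $V_M$. The average $\frac1n\sum_{j=0}^{n-1}H^j$ has an inverse of norm at most $1/(1-\zeta)$, and its product with $H-I$ is $(H^n-I)/n\to0$. Hence $H=I$.

This applies both to a circuit of a cell and to an edge followed by its reverse. So all grid paths from $M(0,0)$ to $M(1,1)$ have the same matrix $B$, and their reverses have matrix $B^{-1}$.

**Orientation:** The matrix of each grid move $M\to M'$ has positive determinant. Otherwise it would have a real eigenvector $\alpha$ with eigenvalue at most zero. Since $\langle F_M\alpha,F_{M'}\alpha\rangle>0$ by (6), the model $F_M\alpha$ would then suffer an error at least as large as its norm. Thus $\det B>0$. Let $\Pi$ exchange the first two coordinates, and put $C=\Pi B$. Then $\det C<0$.

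**Two handovers:** Put $F=F_{M(0,0)}$ and $F'=F_{M(1,1)}\Pi$, so that $\|F-F'\|\le2h$. Along the sides $(0,0)\to(0,1)\to(1,1)$, some landmark is always within $h$ of $a$. This path is therefore admissible for $F\alpha$ whenever $\alpha_2=0$. For such $\alpha$ we have $\|F'C\alpha-F\alpha\|\le\zeta\|F\alpha\|$, which gives
$$|C\alpha-\alpha|\le\zeta'|\alpha|.$$
Let $C_0$ be $C$ with its second row and column deleted. Then $\|C_0-I\|<1$, so $\det C_0>0$.

Along the sides $(1,1)\to(1,0)\to(0,0)$, some landmark is always within $h$ of $b$. This path is admissible for $F'e_2=\varphi(b)$, and it sends that model to $FC^{-1}e_2$. The same estimate gives $|C^{-1}e_2-e_2|\le\zeta'$, so $(C^{-1})_{22}>0$. But Cramer's rule gives $(C^{-1})_{22}=\det C_0/\det C<0$, a contradiction. ∎

The restriction $\zeta<1$ is necessary, since the rule that discards the model has error exactly $\|f\|$. Both proofs above bring two landmarks close together and choose the path according to the rule. We do not claim that online kmeans generates these paths.

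### 4.3 Analysis

**Budget analysis:** The lower bounds need both $d\ge2$ and the absence of additional state.

**Theorem 4.3.** *Restrict the landmarks to the ball of radius $R>0$ about the origin of $\mathbb R^d$.*

*(a) If $d=1$, some transfer rule has $\Gamma(\tau)\le C(m,R)$ for all $\tau$.*

*(b) For every $d$, there is a bounded linear map $\Psi:\mathcal H\to\mathbb R^{m(d+1)}$ such that, for all $f\in\mathcal H$ and all $M$, the model $g_M=\arg\min_{g\in V_M}|\Psi g-\Psi f|$ satisfies*
$$\|g_M-f\|\le C(m,d,R)\operatorname{dist}(f,V_M).$$

*(c) Any bounded linear map into $\mathbb R^S$ with the property in (b) has $S\ge(d+1)\lfloor m/2\rfloor$.*

*Proof.* Use the orthonormal coordinates $\varphi(x)=e^{-\|x\|^2/2}(x^\beta/\sqrt{\beta!})_{\beta\in\mathbb N^d}$. Define the bounded map
$$\Lambda g=(\sqrt{\beta!}\,g_\beta)_{\beta\in\{0,\dots,m-1\}^d}.$$
For $g\in V_M$, there are numbers $\alpha_i$ with $\sqrt{\beta!}\,g_\beta=\sum_i\alpha_iu_i^\beta$ for every $\beta\in\mathbb N^d$.

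For each coordinate $j$, the monic polynomial $\prod_i(z-u_{ij})$ has coefficient $\ell_1$ norm at most $D=(1+R)^m$. By induction on $n$, the remainder of $z^n$ modulo this polynomial has coefficient norm at most $D^n$. Reducing each variable in this way gives $|\sqrt{\beta!}\,g_\beta|\le D^{|\beta|}\|\Lambda g\|_\infty$. Summing over $\beta$, we get
$$\|g\|^2\le e^{dD^2}\|\Lambda g\|_\infty^2\qquad(g\in V_M). \tag{7}$$

Suppose a bounded linear map $\Psi$ satisfies $|\Psi g|\ge c\|g\|$ on every $V_M$, with $c>0$. Least squares gives $|\Psi(g_M-P_Mf)|\le|\Psi(f-P_Mf)|$, so
$$\|g_M-f\|\le(1+\|\Psi\|/c)\operatorname{dist}(f,V_M). \tag{8}$$

(a) When $d=1$, (7) shows that $\Lambda$ maps each $V_M$ bijectively onto $\mathbb R^m$. Transfer a model to the unique new model with the same image under $\Lambda$. This image is preserved along the whole path, so (8) applies with $\Psi=\Lambda$.

(b) Put $S=m(d+1)$. The set of all vectors $\Lambda g/|\Lambda g|$, over all $M$ and all nonzero $g\in V_M$, is a semialgebraic image of the parameters $(M,\alpha)$ with $|\alpha|=1$. Semialgebraic images and closures do not increase dimension [16, §2.8]. Its closure $X$ is therefore compact and has dimension at most $S-1$.

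The $S\times m^d$ matrices that annihilate a given $x\in X$ have codimension $S$. Those that annihilate some $x\in X$ thus have codimension at least one. Choose a matrix $G$ outside this set. Then $\min_{x\in X}|Gx|>0$, and by (7), the bound (8) applies to $\Psi=G\Lambda$.

(c) We follow [12]. The map $\Psi$ must be injective on every $V_M$. For $i\le\lfloor m/2\rfloor$, let $u_i$ range over disjoint open balls in the domain and let $\alpha_i>0$. The map $(u_i,\alpha_i)_i\mapsto\Psi\sum_i\alpha_i\varphi(u_i)$ is then continuous and injective. Invariance of domain gives the bound. ∎

Since $\Psi$ is linear, gradient steps can be added directly to the stored vector $\Psi f$. Its length has the same order as the $md$ numbers needed for the landmarks. This is an existence result: the constants can be very large, and we do not count the fixed description of $\Psi$.

**Regret analysis:** The following bound holds however the landmarks move. Section 5.2 shows that its last term is needed.

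**Theorem 4.4.** *Let the loss be convex and 1-Lipschitz in the prediction. For any landmark sequence with $\tau$ moves, gradient descent restarted after each move achieves*
$$\mathrm{Reg}_T\le\frac{2(\tau+1)(1+\ln T)}\lambda+\frac{\sqrt{T\bar\gamma}}\lambda .$$

*Proof.* On an interval with fixed landmarks $M$, start from zero and run gradient descent on $L_t$ within $V_M$, with step $1/(\lambda i)$ in the $i$-th round. The iterates have norm at most $1/\lambda$, so the gradients have norm at most 2. For $\lambda$-strongly convex losses with gradients bounded by $G$, this method has regret at most $G^2(1+\ln T)/(2\lambda)$ [15].

Let $f^*$ be the minimizer in $\mathcal H$. Comparing with $P_Mf^*$ on each interval gives the first term. By optimality, $f^*=\Phi a/(\lambda T)$ with $|a_t|\le1$. Projection does not increase the norm, so
$$L_t(P_{M_t}f^*)-L_t(f^*)\le\|(I-P_{M_t})f^*\|\le\frac1\lambda\sqrt{\gamma_t/T}.$$
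Summing and applying Cauchy–Schwarz gives the second term. ∎

## 5 Examples with Online Kmeans

In this section the landmarks follow the update (1). We first examine the transfer step alone and then the regret.

### 5.1 Model Reversal

The steps of online kmeans shrink as its counters grow. This does not protect the model, even on the line with well separated landmarks.

**Proposition 5.1.** *Let $d=1$ and $m=2$, with initial landmarks more than $2\sqrt\epsilon$ apart, and let $\delta>0$. If both counters are large enough, there is a finite stream with two properties. Each landmark stays within $\delta$ of its initial position. The composition of the projection transfers sends every $f\in V_{M_0}$ to within $\delta\|f\|$ of $-f$.*

*Proof.* For landmarks $u<v$, put $r=v-u$ and use the orthonormal basis
$$e_\pm=\frac{\varphi(u)\pm\varphi(v)}{\sqrt{2(1\pm e^{-r^2/2})}}.$$
These bases vary smoothly. Near $M_0$, the matrix of the projection for a move of length $h$ is therefore within $O(h^2)$ of a rotation through the angle $\int\omega$, where
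$$\omega=\langle e_+,de_-\rangle=g(r)(du+dv),\qquad g(r)=\frac{r}{2\sqrt{e^{r^2}-1}} .$$
We have $g'<0$, so $d\omega=-2g'(r)\,du\wedge dv$ never vanishes. Consider axis-parallel squares in the $(u,v)$ plane with lower left corner $M_0$. The integral of $\omega$ around such a square is positive, depends continuously on the side length, and tends to zero with it. We can thus choose an arbitrarily small square for which it equals $\pi/n$, with $n$ an integer.

Fix $\rho>\sqrt\epsilon$ smaller than half of every gap $v-u$ near this square. A data point at distance $\rho$ from a landmark moves that landmark by $\rho/(N+1)$, in whichever direction we choose. Since the harmonic series diverges, we can trace the square $n$ times, turning when we first pass each corner.

If both counters start at $N_0$ or more, each overshoot is $O(1/N_0)$ and $\sum h^2=O(1/N_0)$. As $N_0\to\infty$, the endpoint tends to $M_0$ and the product of the transfer matrices tends to the rotation through $\pi$. ∎

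### 5.2 Classification

The next example holds for every way of updating the weights.

**Theorem 5.2.** *Use the hinge loss with $\lambda=1$, and fix $\epsilon>0$. There are constants $c,q_0>0$, depending only on $\epsilon$, such that the following holds. For all integers $n\ge q\ge q_0$, and any single initial landmark in $\mathbb R^q$ with any counter, there is a stream of length $T=q(n+2)$ with*
$$\tau=2q,\qquad\bar\gamma\le14n,$$
*on which every sequence $w_t\in V_{M_t}$ has $\mathrm{Reg}_T\ge c\,n\sqrt q$.*

*Proof.* Let $a=\min(1,\sqrt\epsilon/3)$ and $b=a/\sqrt q$. All labels are $+1$.

By (1), the data point $(N+1)u'-Nu$ moves the landmark from $u$ to $u'$ whenever $\|u'-u\|\ge\sqrt\epsilon$. Two such *steering* points can therefore bring it anywhere, by way of a distant position. For $j=1,\dots,q$, block $j$ begins with two steering points that bring the landmark to $-be_j$. It continues with $n$ *ordinary* points equal to $ae_j$. These cause no move, because $a+b<\sqrt\epsilon$.

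**Kernel approximation:** Write $\varphi(ae_j)=e^{-a^2/2}\varphi(0)+h_j$. The vectors $h_j$ are mutually orthogonal and have norm at most one. In an ordinary round, $\|(I-P_{M_t})\varphi(0)\|\le b$. Split $\Phi$ into the common part, the vectors $h_j$, and the $2q$ steering columns. This gives
$$\sqrt{\gamma_t}\le b\sqrt{qn}+\sqrt n+\sqrt{2q},$$
so $\gamma_t\le12n$. In a steering round, $\gamma_t\le T$. Thus $\bar\gamma\le12n+2q\le14n$.

**Regret:** In an ordinary round of block $j$, every available model has the form $s\varphi(-be_j)$. Its regularized loss is at least
$$\frac{s^2}2+1-se^{-(a+b)^2/2}\ge1-\frac12e^{-(a+b)^2}.$$
The fixed model $f=e^{-a^2/2}\varphi(0)$ has regularized loss $1-\frac12e^{-a^2}$ in such a round. The difference is at least $e^{-4}ab$. In a steering round, the learner's regularized loss is nonnegative and that of $f$ is at most $3/2$. Therefore
$$\mathrm{Reg}_T\ge e^{-4}a^2n\sqrt q-3q.$$
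Since $n\ge q$, the claim follows for large enough $q_0$. ∎

The regret theorem of [1] asserts that
$$\mathrm{Reg}_T\le\frac{\|w_T^*\|^2}{2\eta}+\frac\eta2L^2T+\tau(R+C)+\frac{\bar\gamma}{2\lambda}. \tag{9}$$
Here $\eta$ is the learning rate, $L$ bounds the gradients, and $w_t^*$ is the batch optimum for $M_t$. The quantities $R$ and $C$ bound the squared changes at a move in the learner's weights and in $w_t^*$.

Take $n=q$ and $\eta=T^{-1/2}$. The batch optima have norm at most one. NOLANA's single weight also stays bounded. An ordinary round raises it only while it is below $e^2$, a gradient step at a steering point adds at most $\eta$, and a transfer multiplies it by a number in $[0,1]$. Hence $L,R,C=O(1)$, and the right side of (9) is $O(\sqrt T)$. The left side is $\Omega(T^{3/4})$, so (9) is false as stated.

Theorem 4.4 gives the matching bound $O(T^{3/4})$ whenever $\lambda$ is constant and $\tau,\bar\gamma=O(\sqrt T)$. Our example uses growing dimension and distant steering points, both of which the statement in [1] permits.

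## 6 Conclusion

For the Gaussian kernel with at least two landmarks in dimension at least two, least squares has the optimal order of worst-case amplification among memoryless linear transfers. Every such transfer can nevertheless be made to lose the model. On bounded domains, the accumulation of error can be avoided on the line, or in any dimension with a linear summary of $\Theta(md)$ numbers. For Lipschitz losses and constant regularization, $O(\sqrt T)$ moves and $O(\sqrt T)$ average spectral error guarantee regret of order $T^{3/4}$ and no better. It remains open whether a summary of this size can be made computationally efficient and well conditioned.
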